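# A Short Proof of the Error-Based Safety Buffer Theorem, with Three Corrections to Its Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the error-based safety buffer of Fisher, Autenrieb, and Annaswamy, an adaptive controller for state-constrained plants with matched parametric uncertainty and a known input matrix. We give a short, self-contained proof of its feasibility, safety, stability, and tracking guarantees, under the original geometric assumption on the safe set. One strictly feasible direction replaces an analysis of eleven cases, and the strengthened barrier assumption is not needed. The printed theorem requires three corrections, and for each we give a counterexample to the uncorrected statement. Feasibility holds outside a set of boundary configurations that no trajectory visits. Boundedness and the asymptotic claims are proved under a regularity condition on the constraints, which the original construction satisfies. The uncertainty-independent tracking constant is an upper bound on the asymptotic error.

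## I. Introduction

An adaptive controller can drive a tracking error to zero without identifying the plant [2], but it may violate a state constraint along the way. Control barrier functions (CBFs) enforce such constraints when the plant is known [3]. The difficulty in combining the two is to protect the plant during adaptation without retaining a margin that depends on the uncertainty afterwards.

Adaptive and robust adaptive CBFs were developed in [4], [5], and filtering of the reference input in [6]. The error-based safety buffer (EBSB) of Fisher, Autenrieb, and Annaswamy [1] selects the reference input through a quadratic program with two constraints. Their main result, [1, Theorem 2], states that the program is solvable, the closed loop is safe and stable, and the constraint containing the uncertainty eventually becomes inactive. Their later papers [7], [8] use different filters, and we know of no other proof of this theorem.

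Most of the proof in [1] concerns feasibility. It uses three lemmas, five auxiliary thresholds, and eleven cases, three of which split again and invert a Gram matrix. The cases are then revisited to bound the input.

In this paper we set the right-hand sides of the constraints aside and find a direction that increases both left-hand sides. Scaling this direction meets any right-hand sides, and compactness bounds the scaling. Safety then follows from a scalar sign argument. Inactivity follows by solving the program with one constraint removed. No Lipschitz property of the controller, and no uniqueness of trajectories, is used.

Several ingredients are borrowed. That a slack variable multiplying a barrier gives feasibility in the interior is known from optimal-decay CBFs [9]. The closest analysis is [10], which treats the boundary and the closed-form solution for one barrier. For the link between strict feasibility and regularity of minimizers, see [11]. Scalar comparison arguments for barriers appear in [12], [13], and Lemma 3 adapts the nearest-point argument of Bony [14], [15]. From [1] we keep the function $\bar h(x_m)^2-e_h^2$ and the idea of equating the two slack variables.

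Section II states the problem, and Section III gives the controller and the theorem. Section IV shows why the three corrections are needed. Proofs are in the Appendix. The second controller of [1], for an uncertain input matrix, is not treated.

## II. Preliminaries and Statement of the Problem

### II.A Definitions and Notation

We write $s_+=\max\{s,0\}$ and read vector inequalities componentwise. For smooth $\psi:\mathbb R^n\to\mathbb R$, let $\mathcal L\psi(y)=\nabla\psi(y)^\top Ay$, with $A$ and $B$ as in (1) below.

**Definition 1 (Relative Degree).** A function $\psi$ has relative degree $r$ if $B^\top\nabla\mathcal L^k\psi\equiv0$ for $0\le k\le r-2$ and $B^\top\nabla\mathcal L^{r-1}\psi\neq0$ almost everywhere.

Because the uncertainty in (1) is matched, this agrees with the definition in [1].

**Definition 2 (Opposed Vectors).** Vectors $a,b$ are opposed if $a^\top b=-\|a\|\|b\|$. In particular, the zero vector is opposed to itself.

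### II.B Statement of the Problem

The plant and the desired trajectory are

$$\dot x=Ax+B(u-F(x)\theta_*),\qquad \dot x_*=A_mx_*+Br_*. \tag{1}$$

Here $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, and only the constant $\theta_*\in\mathbb R^p$ is unknown. The function $F$ is bounded on bounded sets, $A_m=A+BK$ is Hurwitz, and $r_*(t)$ is bounded.

A smooth function $h$ of relative degree $r\ge1$ is given. The *safety objective* is $h(x(t))\ge0$ for all $t$. The *control objective* is that $x-x_*$ be bounded, with $\limsup_{t\to\infty}\|x-x_*\|\le M$.

## III. Safe Adaptive Control for Uncertain Unforced Dynamics

The design in this section is that of [1].

**Assumption 1.** The parameter $\theta_*$ belongs to a known compact set $\Theta$.

### III.A Adaptive Control Design

Take $\gamma_\theta>0$ and symmetric positive-definite $P,Q$ with $A_m^\top P+PA_m=-Q$. With $e_x=x-x_m$, the reference model, input, and adaptive law are

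$$\dot x_m=A_mx_m+Br_s,\qquad u=Kx+r_s+F(x)\hat\theta,\qquad \dot{\hat\theta}=-\gamma_\theta F(x)^\top B^\top Pe_x. \tag{2}$$

Put $\tilde\theta=\hat\theta-\theta_*$ and

$$V=e_x^\top Pe_x+\|\tilde\theta\|^2/\gamma_\theta,\qquad E_1=\sqrt{V(0)/\lambda_{\min}(P)}.$$

The following fact is standard [2].

**Theorem 1.** *Along any solution of (1)–(2), $\hat\theta$ is bounded and $\|e_x\|\le E_1$. If the solution is defined on $[0,\infty)$ and $x$ is bounded, then $e_x\to0$.*

### III.B Error-Based Safety Buffer

Fix positive constants $\alpha_1,\dots,\alpha_r,\delta,C_\nu$. Let $h_1=h$ and $h_{i+1}=\mathcal Lh_i+\alpha_ih_i$ for $i<r$. By Definition 1, $B^\top\nabla h_i\equiv0$ for $i<r$. The controller uses a smooth function $\bar h$, with gradient $g$ and superlevel set $\bar S=\{\bar h\ge0\}$, subject to the following requirement.

**Property 1.** The function $\bar h$ has relative degree one, and $h_r\ge0$ on $\bar S$. There are finitely many smooth functions $b_j$ such that $\bar{\mathcal C}=\bigcap_j\{b_j\ge0\}$ is bounded, each of one of two types:

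- (i) $b_j$ has relative degree one, and $b_j\ge0$ on $\bar S$;
- (ii) $b_j$ has higher relative degree, and $\mathcal Lb_j\ge0$ on $\bar{\mathcal C}\cap\{b_j=0\}$.

Define

$$\Sigma=\bar S\cap\bigcap_{i<r}\{h_i\ge0\},\qquad \mathcal C_0=\Sigma\cap\bar{\mathcal C}.$$

The compact set $\mathcal C_0$ equals $\bigcap_{\psi\in\Psi}\{\psi\ge0\}$, where $\Psi$ consists of $\bar h$, the $h_i$ with $i<r$, and the $b_j$ of type (ii).

**Assumption 2** ([1, Assumption 3]). For some $E_*>E_1$, the following holds. If $y_1,y_2\in\Sigma\cap\{\bar h\le\delta\}$ and $B^\top g(y_1),B^\top g(y_2)$ are opposed, then $\|y_1-y_2\|\ge E_*$.

Taking $y_1=y_2$ shows that

$$B^\top g\ne0\quad\text{on }\Sigma\cap\{\bar h\le\delta\}. \tag{3}$$

Abbreviate $\bar h_p=\bar h(x)$, $\bar h_m=\bar h(x_m)$, $e_h=\bar h_p-\bar h_m$, $a_p=B^\top g(x)$, $a_m=B^\top g(x_m)$, and

$$
\begin{aligned}
z_m&=\alpha_r\bar h_m+g(x_m)^\top(A_mx_m+Br_*),\\
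z_p(\theta)&=\alpha_r\bar h_p+g(x)^\top\big(A_mx+Br_*+BF(x)(\hat\theta-\theta)\big).
\end{aligned}
$$

The EBSB reference input [1, (18)–(24)] is

$$r_s=r_*+v,\qquad v=\mu_ma_m+\mu_pa_p, \tag{4}$$

where $w=(\mu_m,\mu_p,\nu_m,\nu_p)\in\mathbb R^4$ minimizes

$$J(w)=\mu_m^2+\mu_p^2+C_\nu\big(\nu_m^2+(\nu_p-\nu_m)^2\big) \tag{5a}$$

subject to

$$z_m+a_m^\top v+(\bar h_m-\delta)_+\nu_m\ge\alpha_r\delta, \tag{5b}$$

$$\bar h_p\big(z_m+a_m^\top v+(\bar h_p)_+\nu_p\big)\ge\max_{\theta\in\Theta}e_h\big(z_p(\theta)+a_p^\top v\big). \tag{5c}$$

A *closed-loop solution* is a locally absolutely continuous triple $(x,x_m,\hat\theta)$ on an interval $[0,\tau)$ such that, almost everywhere, (5) is feasible and (1), (2), (4) hold with its minimizer.

**Definition 3 (Admissible Pair).** A pair $(x,x_m)\in\Sigma^2$ with $\bar h_m\ge\delta$ is admissible unless, simultaneously, $\bar h_p=0$, $\bar h_m=\delta$, and $a_p,a_m$ are opposed.

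**Definition 4 (Regular Constraints).** The constraints are regular if at least one of the following holds.

- (R1) Each $b_j$ of type (ii) satisfies $\mathcal Lb_j=b_k-\beta_jb_j$ for a constant $\beta_j>0$ and some $b_k$ of lower relative degree.
- (R2) Whenever $y\in\mathcal C_0$ and $\nabla\psi(y)^\top\xi\ge0$ for all $\psi\in\Psi$ that vanish at $y$, the vector $\xi$ is tangent to $\mathcal C_0$ at $y$. That is, $\liminf_{s\downarrow0}\operatorname{dist}(y+s\xi,\mathcal C_0)/s=0$.

The construction of $\bar h$ and $\bar{\mathcal C}$ in [1, Section III.D] satisfies (R1) by definition. Condition (R2) is Abadie's constraint qualification. The proof in [1] uses it tacitly when it passes from signs of derivatives to the tangency hypothesis of Nagumo's theorem.

Finally, for $x_m\in\Sigma$ with $\bar h_m\ge\delta$, define

$$k(x,x_m,r_*)=\lambda\big(\|a_m\|^2a_m+(a_m^\top a_p)a_p\big),\qquad 
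\lambda=\frac{(\alpha_r\delta-z_m)_+}{\|a_m\|^4+(a_m^\top a_p)^2+(\bar h_m-\delta)^2/C_\nu}. \tag{6}$$

By (3) the denominator is positive, so $k$ is continuous. None of $\theta_*,\hat\theta,\Theta$ appears in $k$.

**Theorem 2.** *Suppose that Property 1 and Assumptions 1–2 hold, that $x(0),x_m(0)\in\mathcal C_0$, and that $\bar h(x_m(0))\ge\delta$. Then:*

- *(a) Problem (5) has a unique solution at every admissible pair, and closed-loop solutions visit only admissible pairs.*
- *(b) Every closed-loop solution satisfies $\bar h(x_m(t))\ge\delta$ and $\bar h(x(t))\ge0$ throughout its interval.*
- *(c) Every closed-loop solution satisfies $h(x(t))\ge0$ throughout its interval.*

*If the constraints are also regular, then for every closed-loop solution on $[0,\infty)$:*

- *(d) The signals $x,x_m,\hat\theta,r_s$ are bounded, $\|e_x\|\le E_1$, and $e_x\to0$.*
- *(e) From some finite time $T$ on, (5c) holds strictly and $r_s=r_*+k(x,x_m,r_*)$.*
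- *(f) Both objectives are met, with the following constant, which is independent of $\theta_*$, $\hat\theta(0)$, and $\Theta$:*

$$M=\int_0^\infty\|e^{A_ms}B\|\,ds\;\cdot\;\limsup_{t\to\infty}\ \max_{y\in\mathcal C_0,\ \bar h(y)\ge\delta}\|k(y,y,r_*(t))\|.$$

**Remark 1.** Claims (a)–(f) correspond to those of [1, Theorem 2], with three corrections. The printed claim (a) does not exclude inadmissible pairs. Regularity is not stated there. Also, $M$ is defined there as the exact limit superior, although the proof treats it as an upper bound. Section IV shows that the theorem is false if any one correction is omitted.

**Remark 2.** We do not need $\Theta$ to be convex or to have positive volume. We also drop the strengthened CBF hypothesis [1, Assumption 2]. It asks for $d_1>0$ such that $\sup_{q\in\mathbb R^m}g(y)^\top(A_my+Bq)\ge-\alpha_r(\bar h(y)-\delta-d_1)$ on $\bar S$.

**Remark 3.** Existence of solutions is taken for granted in [1]. If the constraints are regular, $F$ is continuous, and $r_*$ is measurable, then solutions exist and each extends to $[0,\infty)$. See Appendix I.D.

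### III.C Intuition Behind the Proof

If $\bar h_m>\delta$, the slack $\nu_m$ alone can satisfy (5b). If $\bar h_p>0$, the slack $\nu_p$ alone can satisfy (5c). When a slack drops out, its constraint asks only for a large enough component of $v$ along $a_m$ or $a_p$, respectively. Two vectors that are not opposed both make an acute angle with their bisector, so the two demands are compatible. The drift, the command, and the uncertainty affect only how far one must move in that direction.

## IV. Examples and Discussion

In each example $h=\bar h=b_1=1-\sigma^2$ for a scalar function $\sigma$, and

$$r=\alpha_r=1,\quad \delta=\tfrac34,\quad \Theta=[-2,2],\quad r_*=0,\quad \hat\theta(0)=0,\quad x(0)=x_m(0).$$

Within $\bar S$, the vector $B^\top g$ will vanish only where $\sigma=0$. There $g=0$ and $\bar h=1$, so the hypothesis in Remark 2 holds with $d_1=1/4$. With the checks below, each example meets every hypothesis printed in [1].

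### IV.A Inadmissible Pairs

Take $n=m=1$, $A=A_m=-1$, $B=F=1$, $\sigma=x$, $\theta_*=0$, $x(0)=0$, and $\bar{\mathcal C}=\bar S$. Then $E_1=0$, $\hat\theta\equiv0$, and Assumption 2 holds with $E_*=1$.

Consider the pair $(x,x_m)=(1,-\tfrac12)\in\mathcal C_0^2$, at which $\bar h_m=\delta$. Constraint (5b) reads $v\ge-\tfrac12$, while (5c) reads $v\le-1$. The program is infeasible.

### IV.B Irregular Constraints

Take the double integrator $\dot x_1=x_2$, $\dot x_2=u-\theta_*$, with any stabilizing $K$, $\sigma=x_2-2$, $\theta_*=0$, and $x(0)=(0,2)$. Assumption 2 holds with $E_*=1$.

Let $b_2=(1-x_1^2)^3$. This function has relative degree two, and its gradient vanishes on its zero set. Hence Property 1 holds with $\bar{\mathcal C}=[-1,1]\times[1,3]$. Claim (b) forces $x_2\ge1$, so $x_1(t)\ge t$, and (d) and (f) fail. Vanishing gradients are a known obstruction to boundary tests for invariance [12].

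### IV.C The Exact Tracking Error

Let $D=\operatorname{diag}(1,2)$. Take $A=A_m=-D$, $B=P=I_2$, $F=(1,0)^\top$, $\gamma_\theta=1/4$, $\sigma=x^\top Dx-2$, and $\bar{\mathcal C}=\bar S$. Set $x(0)=(0,\sqrt3/2)$ and $\theta_*=-\varepsilon$, with $\varepsilon\ge0$ small.

Then $E_1=2\varepsilon$ and $e_x=(\varepsilon te^{-t/2},0)^\top$. Assumption 2 holds for small $\varepsilon$, because $g$ is continuous and nonzero on the compact set $\{0\le\bar h\le\delta\}$. Since $e_h$ and $\hat\theta$ are $O(\varepsilon)$ uniformly in time, the proof of (e) applies with $T=0$.

The reference model starts on the ellipse $y^\top Dy=3/2$, where $\bar h=\delta$. Near this ellipse $\lambda>0$, so (5b) is an equality:

$$\dot{\bar h}_m=-(1+\nu_m)(\bar h_m-\delta),\qquad \nu_m\ge0.$$

Thus $x_m$ stays on the ellipse, and its velocity is tangential. That velocity is

$$\dot x_m=-Dx_m+\mu_ma_m-4\sigma(x)\mu_p(Dx_m+De_x).$$

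Here $Dx_m$ and $a_m$ are normal to the ellipse, and $-\sigma(x)\mu_p>0$ for small $\varepsilon$. So $\dot x_m$ is a positive multiple of the tangential projection of $De_x$.

If $\varepsilon=0$, then $x_m$ is constant. If $\varepsilon>0$, its first coordinate $x_{m,1}$ is nondecreasing and positive for $t>0$. On the ellipse, $\|x_m\|^2=\tfrac34+\tfrac12x_{m,1}^2$. As $x_*\to0$ and $e_x\to0$, the limit of $\|x-x_*\|$ depends on $\theta_*$.

## V. Conclusions and Future Work

With the corrections in Remark 1, the EBSB guarantees follow from one strictly feasible direction, elementary differential inequalities, and a projection onto a half-space. The argument covers every relative degree and does not use the strengthened CBF hypothesis. It does rely on scaling the input freely, so input limits would require a different feasibility argument.

## Appendix I

### I.A Proof of Theorem 1

From (1)–(2), $\dot e_x=A_me_x+BF(x)\tilde\theta$, and hence $\dot V=-e_x^\top Qe_x$. So $V\le V(0)$, which gives both bounds, and $e_x^\top Qe_x$ is integrable. If $x$ is bounded, so is $\dot e_x$. A uniformly continuous integrable function on $[0,\infty)$ tends to zero (Barbalat's lemma [2]), so $e_x\to0$. ∎

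### I.B Supporting Lemmas

Constraints (5b)–(5c) have the form $Gw\ge c$ with $c\in\mathbb R^2$, where

$$Gw=\begin{bmatrix}a_m^\top v+(\bar h_m-\delta)_+\nu_m\\[2pt] \bar h_pa_m^\top v-e_ha_p^\top v+\bar h_p(\bar h_p)_+\nu_p\end{bmatrix}.$$

The matrix $G$ is a continuous function of $(x,x_m)$ alone. The vector $c$ is bounded whenever $x,x_m,\hat\theta$ are bounded.

**Lemma 1.** *Every compact set of admissible pairs has an open neighborhood $U$ and a constant $\kappa$ with the following property. At each pair in $U$ and for every $c\in\mathbb R^2$, the function $J$ has a unique minimizer on $\{Gw\ge c\}$, of norm at most $\kappa\|c\|$.*

*Proof.* Fix an admissible pair. Form a list containing $a_m/\|a_m\|$ if $\bar h_m=\delta$, and $a_p/\|a_p\|$ if $\bar h_p=0$. These unit vectors exist by (3). Choose $\mu_m,\mu_p$ so that $v$ is the sum of the list. The inner product of $v$ with a listed vector is either $1$ or $1+\cos\angle(a_m,a_p)$, and is positive by admissibility.

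If $\bar h_m=\delta$, the first entry of $Gw$ is $a_m^\top v>0$. Otherwise a large $\nu_m$ makes it positive. If $\bar h_p=0$, the second entry is $\bar h_ma_p^\top v>0$. Otherwise a large $\nu_p$ makes it positive.

After scaling, we have a vector $w^+$ with $Gw^+>(1,1)^\top$, and this inequality persists near the given pair. There, $\|c\|w^+$ is feasible for every $c$. Since $J$ is a positive-definite quadratic form, it has a unique minimizer $w$ on the closed convex feasible set, and $J(w)\le\|c\|^2J(w^+)$. A finite subcover gives $U$ and $\kappa$. ∎

**Lemma 2.** *If $\varphi$ is locally absolutely continuous, $\varphi(0)\ge0$, and $\dot\varphi\ge0$ almost everywhere on $\{\varphi<0\}$, then $\varphi\ge0$.*

*Proof.* If $\varphi(t)<0$ and $s$ is the last zero before $t$, then $\varphi(t)=\int_s^t\dot\varphi\ge0$, a contradiction. ∎

The last lemma is needed only under (R2), so it may be skipped for the construction used in [1].

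**Lemma 3.** *Assume (R2). Let $\zeta$ be a Lipschitz curve on a compact interval, starting in $\mathcal C_0$. Suppose that, almost everywhere, $\dot\zeta-A\zeta\in\operatorname{range}B$ and $\frac d{dt}\bar h(\zeta)\ge-L\bar h(\zeta)$, where $L$ is constant. Then $\zeta$ stays in $\mathcal C_0$.*

*Proof.* Let $d=\operatorname{dist}(\zeta,\mathcal C_0)$, a Lipschitz function. Fix an interior time $t$ at which $\zeta$ and $d$ are differentiable and the hypotheses hold. Let $y\in\mathcal C_0$ be nearest to $\zeta(t)$. The function $\|\zeta(s)-y\|^2-d(s)^2$ is minimized at $s=t$, so $d\dot d=(\zeta-y)^\top\dot\zeta$. For a constant $N$, put

$$\xi=\dot\zeta-A(\zeta-y)+Nd\,BB^\top g(y).$$

Since $\xi-Ay\in\operatorname{range}B$, each $\psi\in\Psi\setminus\{\bar h\}$ that vanishes at $y$ satisfies $\nabla\psi(y)^\top\xi=\mathcal L\psi(y)\ge0$. For $b_j$ this is Property 1, and for $h_i$ it is $h_{i+1}(y)\ge0$.

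If $\bar h(y)=0$, then $\bar h(\zeta)$ and $g(\zeta)-g(y)$ are $O(d)$. Hence

$$g(y)^\top\xi\ge\big(N\|B^\top g(y)\|^2-L'\big)d$$

with $L'$ independent of $t$ and $N$. By (3) and compactness, one choice of $N$ makes this nonnegative for all such $y$.

By (R2), $\xi$ is tangent to $\mathcal C_0$ at $y$. Since $y$ is nearest to $\zeta$, it follows that $(\zeta-y)^\top\xi\le0$. Therefore

$$d\dot d\le(\zeta-y)^\top(\dot\zeta-\xi)=O(d^2),$$

uniformly in $t$. Grönwall's inequality gives $d\equiv0$. ∎

### I.C Proof of Theorem 2

Along a closed-loop solution, almost everywhere,

$$z_m+a_m^\top v=\dot{\bar h}_m+\alpha_r\bar h_m,\qquad z_p(\theta_*)+a_p^\top v=\dot{\bar h}_p+\alpha_r\bar h_p.$$

Since $\theta_*\in\Theta$, constraint (5c) implies

$$\bar h_p\big(\dot{\bar h}_m+\alpha_r\bar h_m+(\bar h_p)_+\nu_p\big)+(\bar h_m-\bar h_p)\big(\dot{\bar h}_p+\alpha_r\bar h_p\big)\ge0. \tag{7}$$

**Proof of Claims (a)–(c)**

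Where $\bar h_m<\delta$, (5b) gives $\dot{\bar h}_m\ge\alpha_r(\delta-\bar h_m)>0$. So $\bar h_m\ge\delta$ by Lemma 2.

Consequently $\varphi=\bar h_p(2\bar h_m-\min\{\bar h_p,0\})$ has the sign of $\bar h_p$. Where it is negative, it equals $2\bar h_p\bar h_m-\bar h_p^2$, and (7) reads $\dot\varphi\ge-2\alpha_r\varphi>0$. Lemma 2 gives $\bar h_p\ge0$, which proves (b).

Now $h_r\ge0$ along both $x$ and $x_m$. Along either trajectory, $\dot h_i=h_{i+1}-\alpha_ih_i$ for $i<r$. Applying Lemma 2 for $i=r-1,\dots,1$ shows that both stay in $\Sigma$, and proves (c).

As $\|e_x\|\le E_1<E_*$, Assumption 2 makes every visited pair admissible. Lemma 1, applied to a single admissible pair, gives the rest of (a).

**Proof of Claim (d)**

The set

$$\Omega=\{(x,x_m)\in\mathcal C_0^2:\ \bar h_m\ge\delta,\ \|x-x_m\|\le E_1\}$$

is compact and consists of admissible pairs. We show that $(x,x_m)$ stays in $\Omega$ along every solution, on any interval $[0,\tau)$. Only membership in $\bar{\mathcal C}$ remains to be checked.

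Under (R1), the $b_j$ of type (i) are nonnegative by (b). The others satisfy $\dot b_j=b_k-\beta_jb_j$ along both trajectories. Lemma 2 and induction on the relative degree show that they too are nonnegative.

Under (R2), suppose that the pair is in $\Omega$ at time $t_0$. On a short interval $[t_0,t_1]$ it stays in the neighborhood from Lemma 1, so $w,\dot x,\dot x_m$ are bounded there. We check the differential inequality of Lemma 3 for $\zeta=x$ and $\zeta=x_m$. Where $\bar h(\zeta)\ge\delta/2$, it follows from the bound on the velocity. Elsewhere $\zeta=x$, and it follows on dividing (7) by $\bar h_m-\bar h_p\ge\delta/2$. Thus the pair stays in $\Omega$ on $[t_0,t_1]$. Since $\Omega$ is closed, the pair never leaves it.

Lemma 1 now bounds $w$, and hence $r_s$. Theorem 1 gives the rest of (d).

**Proof of Claim (e)**

Delete (5c) from the program. In the coordinates $\big(\mu_m,\mu_p,\sqrt{C_\nu}\,\nu_m,\sqrt{C_\nu}(\nu_p-\nu_m)\big)$, what remains is the projection of the origin onto a half-space. Its solution is

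$$\mu_m=\lambda\|a_m\|^2,\qquad \mu_p=\lambda a_m^\top a_p,\qquad \nu_p=\nu_m=\lambda(\bar h_m-\delta)/C_\nu\ge0,$$

with $\lambda$ as in (6). For this point $v=k(x,x_m,r_*)$, which is bounded by continuity and compactness.

By (d), $e_h\to0$. Once $|e_h|\le\delta/2$, we have $\bar h_p\ge\delta/2$ and $\bar h_p\ge\bar h_m-\delta$. By (5b), the left side of (5c) at this point is then at least $\alpha_r\delta^2/2$. The right side is $O(|e_h|)$, so (5c) holds strictly from some time $T$ on. From then on, the minimizer of the relaxed program is feasible for (5), and is therefore its solution.

**Proof of Claim (f)**

Safety is (c), and $x-x_*$ is bounded because both terms are. By (d), (e), and uniform continuity of $k$ on compact sets,

$$v-k(x_m,x_m,r_*)\to0.$$

Also $\frac d{dt}(x_m-x_*)=A_m(x_m-x_*)+Bv$. Since $A_m$ is Hurwitz and $e_x\to0$, variation of constants gives

$$\limsup_{t\to\infty}\|x-x_*\|\le\int_0^\infty\|e^{A_ms}B\|\,ds\cdot\limsup_{t\to\infty}\|v\|\le M.\qquad∎$$

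### I.D Existence of Solutions

This subsection proves Remark 3 and is not used in the proof of Theorem 2. Let $U$ be the neighborhood of $\Omega$ from Lemma 1. We first show that the minimizer $w$ is continuous in $(x,x_m,c)\in U\times\mathbb R^2$.

Take data converging in this set, with minimizers $w_j$, which are bounded by Lemma 1. Let $w$ be the minimizer for the limiting data, and choose $w^+$ with $Gw^+>0$ there. For each $\varepsilon>0$, the point $w+\varepsilon w^+$ is feasible for all large $j$. Thus any limit point of the $w_j$ is feasible for the limiting data and has cost at most $J(w+\varepsilon w^+)$. Letting $\varepsilon\to0$ identifies it with $w$.

Under the hypotheses of Remark 3, the closed-loop vector field on $U\times\mathbb R^p$ is therefore measurable in time, continuous in the state, and bounded on compact sets. By Carathéodory's theorem [16, Section I.5], such an equation has local solutions, and a maximal solution confined to a compact subset of the domain is global. Theorem 1 and the proof of (d) provide that confinement. ∎
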